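# The gain from randomization in concurrent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**
In a concurrent Markov decision process (MDP), one stationary policy has to serve $K$ scenarios, and the best such policy may be randomized. We ask how much randomization can gain when rewards are non-negative and the discount factor is $\gamma$. For scenarios with deterministic transitions we prove $G^*\le G_{pure}^{1-\gamma}G_{ws}^{\gamma}$. Here $G^*$ and $G_{pure}$ are the optimal gains of randomized and pure stationary policies, and $G_{ws}$ is the optimal gain when the scenario is known. The inequality is best possible for every $\gamma$ and every ratio $G_{pure}/G_{ws}$. The worst case of $G^*/G_{pure}$ for $K$ deterministic scenarios lies between $0.885\,K^\gamma$ and $K^\gamma$. If arbitrarily small transition noise is allowed, the supremum jumps to $K$. For arbitrary transitions and rewards in $[0,1]$, we bound $G^*$ by a power of $G_{pure}$, independently of the size of the model. The exponent is optimal and the constant is optimal within a factor of 2. The upper bounds are derived from loop-erased random walks.

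**Keywords** Markov decision processes · Multi-scenario optimization · Randomized policies · Randomized rounding · Loop-erased random walk

## 1 Introduction

A Markov decision process (MDP) models a system in which a controller selects actions, moves between states and collects rewards. If the model is known and rewards are discounted with a factor $\gamma\in(0,1)$, then some *pure* policy, which fixes one action per state, is optimal (Puterman 2005).

Often there are several plausible models, called *scenarios*. Buchholz and Scheftelowitsch (2019) introduced *concurrent MDPs* for this situation. The task is to find one stationary policy that maximizes a weighted sum of the discounted rewards in $K$ scenarios. They show that a randomized policy can beat all pure policies, using two small examples with deterministic transitions. In their experiments the advantage is small, and the largest deviation they report is 3.7%. This matters for computation, since their integer program optimizes over pure policies, while their methods for randomized policies are local.

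We ask what the best pure policy reveals about the best randomized one. There is an elementary bound. No policy exceeds the *wait-and-see* gain, for which each scenario is optimized separately, and for non-negative rewards one of the $K$ separate solutions earns a $K$th of that gain. Thus randomization gains at most a factor of $K$. This bound ignores the discount factor. Yet randomization helps only when a state is visited again, and every return costs time.

For deterministic transitions we show that this cost replaces the factor $K$ by $K^\gamma$. More precisely, on a logarithmic scale, randomization closes at most a fraction $\gamma$ of the gap between the best pure policy and the wait-and-see gain. For stochastic transitions both statements are false, and we prove a different power law for bounded rewards.

### 1.1 Related work

We are not aware of an earlier worst-case analysis of the ratio between randomized and pure stationary policies in concurrent MDPs. The closest results fall into four groups.

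*Multi-scenario problems* Steimle et al. (2021) study the finite-horizon model, where pure policies suffice, and use the wait-and-see gain as a bound. Su and Petrik (2023) give a coordinate ascent method for that model. For infinite horizons, Ahluwalia et al. (2021) optimize over pure stationary policies by branch-and-bound. Buchholz and Scheftelowitsch (2019) bound the randomized optimum of a given instance by linear relaxations, the simplest of which is the wait-and-see gain. Policies with memory are studied by Raskin and Sankur (2014) and Bordais and Raskin (2026). They can identify a scenario from empirical frequencies. The example in Sect. 5.3 obtains a similar effect with a stationary policy.

*Partial observability* Singh et al. (1994) show that randomized memoryless policies can be arbitrarily better than pure ones in partially observable MDPs. Montúfar et al. (2015) bound how much randomization an optimal policy needs. Ghosh et al. (2021) consider an unknown MDP drawn from a prior and show that policies which are optimal for single MDPs can be arbitrarily poor. In their main example a label is guessed until it is correct. The examples in Sects. 5.1 and 5.2 are composed of guessing stages of this kind. Berker et al. (2024) bound a different ratio, the gain from perfect recall in extensive-form games.

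*Mixtures of pure policies* In a single MDP, the value vector of a randomized policy is a convex combination of value vectors of pure policies (Dadashi et al. 2019). The coefficients depend on the transition probabilities, so they differ between scenarios. We need one distribution on pure policies for all scenarios.

*Loop erasure* Theorem 2 is a variant of the classical product formula for loop-erased random walks (Lawler and Limic 2010). The weights in Theorem 1 correspond to the cycle popping of Wilson (1996), in the version of Kassel and Kenyon (2017) where a cycle is kept with some probability. The integral in (9) is known in insurance as the proportional hazards transform (Wang 1995). We prove all facts about loop erasure that we use.

### 1.2 Contribution of the paper

Rewards are non-negative and policies are stationary throughout. Let $G_{pure}$, $G^*$ and $G_{ws}$ be the pure optimum, the randomized optimum and the wait-and-see gain.

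1. For deterministic transitions, $G^*\le G_{pure}^{1-\gamma}G_{ws}^{\gamma}$ (Theorem 4). Together with $G_{pure}\le G^*\le G_{ws}$, this describes exactly the closure of the set of possible ratios of the three numbers (Theorem 7). If no scenario has a cycle shorter than $d$, the same holds with $\gamma^d$ in place of $\gamma$.
2. For $K$ deterministic scenarios, the supremum of $G^*/G_{pure}$ lies between $\prod_{j=2}^K j/(j-\gamma)>0.885\,K^\gamma$ and $K^\gamma$ (Theorem 8). A randomized rounding algorithm attains the upper bound up to any given relative error (Theorem 5).
3. For $K$ stochastic scenarios the supremum is $K$ for every $\gamma$, even with two actions and transition probabilities arbitrarily close to 0 or 1 (Theorem 9).
4. For arbitrary transitions and rewards in $[0,1]$, we have $(1-\gamma)G^*\le 2\,((1-\gamma)G_{pure})^{\theta}$, where $\theta(1-\theta)^{(1-\theta)/\theta}=1-\gamma$. The exponent cannot be increased, and the constant cannot be reduced below 1 (Theorems 6 and 7).

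### 1.3 Structure of the work

Section 2 defines the problem. Section 3 decomposes the trajectories of a randomized policy, and Sect. 4 derives the upper bounds from this decomposition. The matching examples follow in Sect. 5, and Sect. 6 states what remains open. The appendices contain the examples without short cycles and the proof of the product formula.

### 1.4 Notation

We write $\Pr$ and $\mathrm E$ for probability and expectation, $1\{F\}$ for the indicator of an event $F$, and $\mathrm E[Z;F]$ for $\mathrm E[Z\cdot 1\{F\}]$. For $z\in(0,1)$ we put $z^\infty=0$. The word *pure* always refers to policies, and *deterministic* to transitions. We use the inequalities of Hölder and Bernoulli in the form

$$\sum_i a_i^{1-z}b_i^{z}\le\Big(\sum_i a_i\Big)^{1-z}\Big(\sum_i b_i\Big)^{z},\qquad (1-\rho)^z\le 1-z\rho, \tag{1}$$

where $a_i,b_i\ge0$, $z\in(0,1)$ and $\rho\in[0,1]$.

## 2 Basic problem

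A *concurrent MDP* has a finite state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. Scenario $k\in\{1,\dots,K\}$ has stochastic matrices $P_k^a$ for $a\in\mathcal A$, a reward vector $r_k\ge0$ indexed by the states, and a weight $w(k)\ge0$. The weights sum to 1.

A stationary policy $\Pi$ assigns a distribution $\pi_s$ on $\mathcal A$ to each state $s$. It is *pure* if every $\pi_s$ is a point mass. Its transition matrices, value vectors and gain are

$$P_k^\Pi(s,s')=\sum_{a}\pi_s(a)P_k^a(s,s'),\qquad g_k^\Pi=(I-\gamma P_k^\Pi)^{-1}r_k,\qquad G^\Pi=\sum_{k,s}w(k)\alpha(s)g_k^\Pi(s).$$

Each scenario has a pure policy $\Pi_k^*$ whose value vector $g_k^*$ satisfies $g_k^*\ge g_k^\Pi$ componentwise for all $\Pi$ (Puterman 2005, Theorem 6.2.10). We compare

$$G_{pure}=\max_{\Pi\text{ pure}}G^\Pi,\qquad G^*=\max_\Pi G^\Pi,\qquad G_{ws}=\sum_{k,s}w(k)\alpha(s)g_k^*(s).$$

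Since rewards are non-negative, $G^{\Pi_k^*}\ge w(k)\sum_s\alpha(s)g_k^*(s)$. Summing over $k$ gives the third inequality in

$$G_{pure}\le G^*\le G_{ws}\le K\max_k G^{\Pi_k^*}\le K\,G_{pure}. \tag{2}$$

Whenever ratios of these numbers are formed, we assume $G_{ws}>0$.

**Definition 1** A concurrent MDP is *deterministic* if all entries of all matrices $P_k^a$ are 0 or 1. The graph of scenario $k$ has an arc $(s,s')$ if $P_k^a(s,s')>0$ for some $a$. The concurrent MDP has *girth at least $d$* if none of these $K$ graphs has a directed cycle with fewer than $d$ arcs.

The choice $d=1$ is always admissible. The initial distribution of a deterministic concurrent MDP is arbitrary.

**Definition 2** The *rounding* of $\Pi$ is the random pure policy $\sigma$ whose actions $\sigma(s)$ are independent and have the distributions $\pi_s$.

Thus $\Pi$ draws a new action at every visit to a state, whereas $\sigma$ draws once and keeps the result.

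## 3 Mathematical structure of a randomized policy

In this section we fix a scenario $k$, a policy $\Pi$ and a state $s$. Transitions may be stochastic. Write $P=P_k^\Pi$ and $r=r_k$, and let $X=(X_0,X_1,\dots)$ be the Markov chain with matrix $P$ and $X_0=s$. Then $g_k^\Pi(s)=\mathrm E\,R(X)$, where $R(X)=\sum_{t\ge0}\gamma^tr(X_t)$.

A *path* is a finite or infinite sequence of states that starts in $s$ and uses only transitions with positive probability under $P$. It is *simple* if its states are distinct.

**Definition 3** A *lasso* is a path $\lambda=(s_0,\dots,s_\ell,s_{\ell+1})$ such that $s_0,\dots,s_\ell$ are distinct and $s_{\ell+1}=s_j$ for some $j\le\ell$. Its cycle length is $c(\lambda)=\ell+1-j$. Its probability and value are

$$p(\lambda)=\prod_{t=0}^{\ell}P(s_t,s_{t+1}),\qquad v(\lambda)=\sum_{t<j}\gamma^tr(s_t)+\frac{1}{1-\gamma^{c(\lambda)}}\sum_{t=j}^{\ell}\gamma^tr(s_t).$$

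The value is the discounted reward for following the lasso and repeating its cycle forever. There are finitely many lassos.

### 3.1 Decomposition into lassos

The loop erasure of $X$ is a sequence of simple paths $Y_t$, where $Y_t$ ends in $X_t$. Put $Y_0=(s)$, and suppose that $Y_t=(s_0,\dots,s_\ell)$.

- If $X_{t+1}$ does not occur in $Y_t$, it is appended to give $Y_{t+1}$.
- If $X_{t+1}=s_j$, the step *closes* the lasso $(s_0,\dots,s_\ell,s_j)$, and $Y_{t+1}=(s_0,\dots,s_j)$.

Since $\mathcal S$ is finite, infinitely many steps close a lasso. Let $\Lambda_1,\Lambda_2,\dots$ be these lassos in order, and put $C_m=c(\Lambda_1)+\dots+c(\Lambda_m)$ and $C_0=0$.

**Theorem 1** *For every infinite path $X$,*

$$R(X)=\sum_{m\ge1}\big(\gamma^{C_{m-1}}-\gamma^{C_m}\big)\,v(\Lambda_m). \tag{3}$$

*Proof* The lasso $\Lambda_1$ is the initial part of $X$ up to the first repeated state, say $X_{j+c}=X_j$. Let $X'$ result from $X$ by deleting $X_j,\dots,X_{j+c-1}$. Put

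$$A=\sum_{t<j}\gamma^tr(X_t),\qquad B=\sum_{t=j}^{j+c-1}\gamma^tr(X_t),\qquad D=\sum_{t\ge j}\gamma^tr(X_{t+c}).$$

Then $R(X)=A+B+\gamma^cD$, $R(X')=A+D$ and $v(\Lambda_1)=A+B/(1-\gamma^c)$. Hence

$$R(X)=(1-\gamma^c)\,v(\Lambda_1)+\gamma^cR(X').$$

The path $X'$ closes no lasso up to time $j$, and its loop erasure at that time is $Y_{j+c}$. Its lassos are therefore $\Lambda_2,\Lambda_3,\dots$. After $m$ applications of the last identity, the remainder is at most $\gamma^m\max r/(1-\gamma)$, which tends to 0. □

The first lasso is what $\Pi$ and its rounding have in common. Let $X^\sigma$ be the trajectory from $s$ in scenario $k$ under $\sigma$. For a lasso $\lambda$, the actions $\sigma(s_0),\dots,\sigma(s_\ell)$ are independent, so

$$\Pr(X^\sigma\text{ begins with }\lambda)=\mathrm E\prod_{t=0}^{\ell}P_k^{\sigma(s_t)}(s_t,s_{t+1})=p(\lambda)=\Pr(\Lambda_1=\lambda). \tag{4}$$

If the scenario is deterministic, $X^\sigma$ repeats its first cycle forever. In that case (4) shows that

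$$g_k^\sigma(s)\text{ has the distribution of }v(\Lambda_1). \tag{5}$$

So in a deterministic scenario the rounding receives the value of the first lasso. By (3), the randomized policy receives an average over a sequence of lassos with geometrically decreasing total weight. We next bound the benefit of these further attempts.

### 3.2 The number of erased cycles

Let $\mathcal L$ be any set of lassos. Let $n$ be the number of lassos that are closed before the first one from $\mathcal L$, with $n=\infty$ if none from $\mathcal L$ is closed. For $\lambda\in\mathcal L$, let $F_\lambda$ be the event that $n<\infty$ and $\Lambda_{n+1}=\lambda$. These events are disjoint.

**Theorem 2** *For every $\lambda=(s_0,\dots,s_{\ell+1})\in\mathcal L$ there are numbers $\rho_0,\dots,\rho_\ell\in[0,1)$ such that, for all $z\in(0,1)$,*

$$\Pr(F_\lambda)=p(\lambda)\prod_{i=0}^{\ell}\frac1{1-\rho_i}, \tag{6}$$

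$$\mathrm E[z^n;F_\lambda]\le p(\lambda)\prod_{i=0}^{\ell}\frac1{1-z\rho_i}. \tag{7}$$

*If $s_\ell$ is absorbing, then $\rho_\ell=0$.*

The proof is a last-exit decomposition and is given in Appendix B. The following consequence is the source of the exponent $\gamma$.

**Theorem 3** *For every set $\mathcal L$ of lassos and every $z\in(0,1)$,*

$$\mathrm E\,z^n\le\Pr(\Lambda_1\in\mathcal L)^{1-z}. \tag{8}$$

*Proof* By (7), Bernoulli's inequality and (6),

$$\mathrm E[z^n;F_\lambda]\le p(\lambda)\prod_{i=0}^\ell(1-\rho_i)^{-z}=p(\lambda)^{1-z}\Pr(F_\lambda)^z .$$

Sum over $\lambda\in\mathcal L$ and apply Hölder's inequality. The claim follows from $\sum_\lambda p(\lambda)=\Pr(\Lambda_1\in\mathcal L)$ and $\sum_\lambda\Pr(F_\lambda)\le1$. □

## 4 Computation of upper bounds and pure policies

We first treat deterministic scenarios and turn the resulting bound into an algorithm. Afterwards we consider arbitrary transitions.

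### 4.1 Upper bounds for deterministic scenarios

**Theorem 4** *Consider a deterministic concurrent MDP with girth at least $d\ge1$, and put $\kappa=\gamma^d$. For every policy $\Pi$ with rounding $\sigma$, every scenario $k$ and every state $s$,*

$$g_k^\Pi(s)\le\int_0^\infty\Pr\big(g_k^\sigma(s)>u\big)^{1-\kappa}\,du\le\big(\mathrm E\,g_k^\sigma(s)\big)^{1-\kappa}g_k^*(s)^{\kappa}. \tag{9}$$

*Consequently,*

$$G^\Pi\le(\mathrm E\,G^\sigma)^{1-\kappa}\,G_{ws}^{\kappa}\qquad\text{and}\qquad G^*\le G_{pure}^{1-\kappa}\,G_{ws}^{\kappa}\le K^{\kappa}\,G_{pure}. \tag{10}$$

*In particular, (10) holds with $\kappa=\gamma$ for every deterministic concurrent MDP.*

*Proof* For $u\ge0$, let $n_u$ be the number $n$ of Sect. 3.2 for the set $\mathcal L=\{\lambda: v(\lambda)>u\}$. Write $v(\Lambda_m)=\int_0^\infty1\{v(\Lambda_m)>u\}\,du$ in (3). For fixed $u$ only indices $m>n_u$ contribute. If $n_u$ is finite, the weights of these indices sum to $\gamma^{C_{n_u}}$. This is at most $\kappa^{n_u}$, because every cycle has length at least $d$. Thus

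$$R(X)\le\int_0^\infty\kappa^{n_u}\,du .$$

Theorem 3 with $z=\kappa$ and (5) give

$$\mathrm E\,\kappa^{n_u}\le\Pr\big(v(\Lambda_1)>u\big)^{1-\kappa}=\Pr\big(g_k^\sigma(s)>u\big)^{1-\kappa}.$$

This proves the first inequality in (9). The integrand vanishes for $u\ge g_k^*(s)$, so the second one is Hölder's inequality on the interval $[0,g_k^*(s)]$.

Multiply (9) by $w(k)\alpha(s)$, sum over $k$ and $s$, and apply (1). This gives the first part of (10). The rest follows from $\mathrm E\,G^\sigma\le G_{pure}$ and (2). □

The theorem turns a solver for pure policies into a certificate for randomized ones. The integer program of Buchholz and Scheftelowitsch (2019) yields $G_{pure}$, or an upper bound $U$ on it if the solver is stopped early. The number $G_{ws}$ results from $K$ ordinary MDPs. For deterministic scenarios, $U^{1-\kappa}G_{ws}^\kappa$ then bounds the non-convex problem, and this is strictly better than the wait-and-see bound whenever $U<G_{ws}$. The inequality of arithmetic and geometric means also gives

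$$G^*-G_{pure}\le\gamma^d\,(G_{ws}-G_{pure}).$$

### 4.2 Rounding a randomized policy

By (10), either the rounding of $\Pi$ is good on average or $G_{ws}$ is large. In the second case one of the policies $\Pi_k^*$ is good. Algorithm 1 tries both possibilities.

**Algorithm 1** Rounding of a stationary policy.

```
1: function ROUND(Π, T)
2:     compute an optimal pure policy Π*_k of each scenario k;
3:     draw T independent roundings σ_1, ..., σ_T of Π;
4:     evaluate these K + T policies in the concurrent MDP;
5:     return one with the largest gain
```

**Theorem 5** *For a deterministic concurrent MDP and $\varepsilon\in(0,1)$, Algorithm 1 returns a pure policy with gain at least $(1-\varepsilon)K^{-\gamma}G^\Pi$, with probability at least $1-e^{-\varepsilon T/K}$.*

*Proof* Let $\mu=\mathrm E\,G^\sigma$. If $\mu\le G_{ws}/K$, then (10) gives $K^{-\gamma}G^\Pi\le G_{ws}/K$. By (2), one of the policies from line 2 reaches this gain.

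If $\mu>G_{ws}/K$, then (10) gives $K^{-\gamma}G^\Pi\le\mu$. Since $0\le G^\sigma\le G_{ws}$,

$$\mu\le(1-\varepsilon)\mu+G_{ws}\Pr\big(G^\sigma>(1-\varepsilon)\mu\big).$$

Each rounding therefore has gain above $(1-\varepsilon)\mu$ with probability at least $\varepsilon/K$. □

The algorithm solves $K$ ordinary MDPs and $K(K+T)$ linear systems of order $|\mathcal S|$.

### 4.3 Upper bounds for arbitrary scenarios

With stochastic transitions a pure policy can leave its first cycle, and (5) fails. Section 5.3 shows that (10) fails as well. However, (4) and Theorem 2 remain valid. They give a bound in which the largest reward takes the place of $G_{ws}$.

For $\theta\in(0,1)$, the function $x^{1-\theta}-x$ attains its maximum over $[0,1]$ at $x_\theta=(1-\theta)^{1/\theta}$. The maximum is $\theta(1-\theta)^{(1-\theta)/\theta}$. It is continuous and strictly increasing in $\theta$, with limits 0 and 1. Hence there is a unique $\theta=\theta(\gamma)\in(0,1)$ with

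$$\theta(1-\theta)^{(1-\theta)/\theta}=1-\gamma. \tag{11}$$

For example, $\theta(3/4)=1/2$, and $\theta(\gamma)\sim e(1-\gamma)$ as $\gamma\to1$. For this $\theta$ we have $x^{1-\theta}\le1-\gamma+x$, that is,

$$\frac{x}{1-\gamma+x}\le x^\theta\qquad(0\le x\le1), \tag{12}$$

with equality at $x_\theta$. Moreover $x_\theta<\gamma$, because $1-\gamma+x_\theta=x_\theta^{1-\theta}<1$.

**Theorem 6** *Every concurrent MDP with rewards in $[0,1]$ satisfies*

$$(1-\gamma)G^*\le G_{pure}^{\theta}\le2\,\big((1-\gamma)G_{pure}\big)^{\theta}. \tag{13}$$

*Proof* Fix $k$, $\Pi$ and $s$. For $B\subseteq\mathcal S$, let $\tau_B$ and $\tau_B^\sigma$ be the first times $t\ge0$ at which $X$ and $X^\sigma$ are in $B$. We first show

$$\mathrm E\,\gamma^{\tau_B}\le\big(\mathrm E\,\gamma^{\tau_B^\sigma}\big)^\theta. \tag{14}$$

Neither side changes if the states of $B$ are made absorbing under all actions, so we assume this in the proof of (14). Let $\mathcal L$ consist of the lassos $\lambda=(s_0,\dots,s_\ell,s_\ell)$ with $s_\ell\in B$. The events $F_\lambda$ partition $\{\tau_B<\infty\}$.

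On $F_\lambda$, the first $\tau_B$ steps include $n$ steps that close a lasso and at least $\ell$ steps that append a state. Hence $\tau_B\ge\ell+n$. In Theorem 2 we have $\rho_\ell=0$. Put $x_i=\gamma(1-\rho_i)$, so that $1-\gamma\rho_i=1-\gamma+x_i$. Then (6), (7) and (12) give

$$\begin{aligned}
\mathrm E[\gamma^{\tau_B};F_\lambda]&\le\gamma^\ell p(\lambda)\prod_{i<\ell}\frac1{1-\gamma\rho_i}
=\Pr(F_\lambda)\prod_{i<\ell}\frac{x_i}{1-\gamma+x_i}\\
&\le\Pr(F_\lambda)\prod_{i<\ell}x_i^\theta
=\Pr(F_\lambda)^{1-\theta}\big(\gamma^\ell p(\lambda)\big)^\theta .
\end{aligned}$$

By Hölder's inequality, $\mathrm E\,\gamma^{\tau_B}\le\big(\sum_{\lambda\in\mathcal L}\gamma^{\ell(\lambda)}p(\lambda)\big)^\theta$. By (4), the sum is at most $\mathrm E\,\gamma^{\tau_B^\sigma}$. This proves (14).

We return to the original transitions and put $B(u)=\{s':r_k(s')>u\}$, so that $r_k(s')=\int_0^11\{s'\in B(u)\}\,du$. Every trajectory satisfies

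$$\gamma^{\tau_B}\le\sum_{t\ge0}\gamma^t1\{X_t\in B\}\le\frac{\gamma^{\tau_B}}{1-\gamma}.$$

Use the right inequality for $X$, then (14) and the concavity of $x^\theta$, and finally the left inequality for $X^\sigma$. This yields

$$(1-\gamma)g_k^\Pi(s)\le\int_0^1\mathrm E\,\gamma^{\tau_{B(u)}}\,du\le\Big(\int_0^1\mathrm E\,\gamma^{\tau^\sigma_{B(u)}}\,du\Big)^\theta\le\big(\mathrm E\,g_k^\sigma(s)\big)^\theta .$$

Averaging with the weights $w(k)\alpha(s)$ and using concavity again gives $(1-\gamma)G^\Pi\le(\mathrm E\,G^\sigma)^\theta\le G_{pure}^\theta$. Finally, (12) at $x=1-\gamma$ reads $1\le2(1-\gamma)^\theta$, which gives the second inequality in (13). □

## 5 Examples

We present three families of instances. The first shows that the exponents in (10) and (13) are optimal. The second nearly attains $K^\gamma$ for every $K$, and the third shows the effect of noise. All scenarios have equal weights.

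### 5.1 Combination locks

Let $L\ge1$ and $1\le b<M$ be integers, and put $q=b/M$. The states are $0,\dots,L$, and the process starts in 0. State $L$ is absorbing and has reward 1. All other rewards are 0. The actions are the residues modulo $M$, and there is one scenario for each sequence $(k_0,\dots,k_{L-1})$ of residues. In state $t<L$, the $b$ actions $k_t,\dots,k_t+b-1$ lead to $t+1$. The other actions leave the state unchanged.

Every pure policy reaches $L$ in a fraction $q^L$ of the scenarios, and it takes $L$ steps to do so. Under the uniform policy, the expected discount for passing one stage is $\gamma q/(1-\gamma(1-q))$ in every scenario. Therefore

$$(1-\gamma)G_{ws}=\gamma^L,\qquad(1-\gamma)G_{pure}=(\gamma q)^L,\qquad(1-\gamma)G^*\ge\Big(\frac{\gamma q}{1-\gamma+\gamma q}\Big)^L. \tag{15}$$

**Theorem 7** *Let $\gamma\in(0,1)$.*

*(a) The closure of the set of pairs $(G_{pure}/G_{ws},\,G^*/G_{ws})$ of deterministic concurrent MDPs, with any number of scenarios, is*

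$$\{(x,y):0\le x\le1,\ x\le y\le x^{1-\gamma}\}.$$

*(b) For every $\varepsilon\in(0,1)$ there is a deterministic concurrent MDP with rewards in $\{0,1\}$, $0<G_{pure}<\varepsilon$ and*

$$(1-\gamma)G^*\ge(1-\varepsilon)\big((1-\gamma)G_{pure}\big)^\theta .$$

*Proof* (a) All pairs lie in the stated set by (2) and Theorem 4. For the converse, fix $x\in(0,1)$. Take $b=M-1$ and $L=\lceil M\ln(1/x)\rceil$, and let $M\to\infty$. By (15),

$$\frac{G_{pure}}{G_{ws}}=\Big(1-\frac1M\Big)^L\to x,\qquad\frac{G^*}{G_{ws}}\ge\Big(\frac{1-1/M}{1-\gamma/M}\Big)^L\to x^{1-\gamma}.$$

Together with Theorem 4, this shows that the pairs converge to $(x,x^{1-\gamma})$.

Now modify the lock so that a wrong action leads to an absorbing state with reward 0. This changes neither $G_{ws}$ nor $G_{pure}$. For any policy, the probability of reaching $L$, averaged over the scenarios, is a product of $L$ factors $q$. Hence $G^*=G_{pure}$ in the modified lock.

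Take the disjoint union of the two state spaces, with the same scenarios, and start in the two locks with probabilities $\beta$ and $1-\beta$. Policies on the two parts can be chosen independently. Thus each of $G_{pure}$, $G^*$ and $G_{ws}$ is the corresponding convex combination, and the pairs converge to $(x,\beta x^{1-\gamma}+(1-\beta)x)$. The points with $x\in\{0,1\}$ are limits of these points.

(b) Choose $L$ with $\gamma^L<\varepsilon(1-\gamma)$. Let $q$ tend to $x_\theta/\gamma\in(0,1)$ through rational numbers. The claim follows from (15) and the case of equality in (12). □

By (b), the exponent in (13) cannot be increased, even if the factor 2 is replaced by a constant that depends on $\gamma$.

### 5.2 An elimination game

Let $K\ge2$. The states are the non-empty subsets $U$ of $\{1,\dots,K\}$, and the process starts in the full set. Singletons are absorbing and have reward 1. All other rewards are 0. The actions are $1,\dots,K$. In scenario $k$ and a state $U$ with $|U|\ge2$, action $a$ leads to $U\setminus\{a\}$ if $a\ne k$, and action $k$ leaves the state unchanged. Thus the controller has to eliminate all wrong scenarios.

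**Theorem 8** *Let $Q(K,\gamma)$ be the supremum of $G^*/G_{pure}$ over deterministic concurrent MDPs with $K\ge2$ scenarios and discount factor $\gamma$. Then*

$$0.885\,K^\gamma<\Gamma(2-\gamma)\,K^\gamma\le\prod_{j=2}^K\frac{j}{j-\gamma}\le Q(K,\gamma)\le K^\gamma .$$

*Proof* The last inequality is part of Theorem 4. For the lower bound we use the elimination game.

A pure policy $\sigma$ defines a sequence of sets by $U\mapsto U\setminus\{\sigma(U)\}$, started at the full set and stopped if it reaches a singleton. Scenario $k$ follows this sequence unless action $k$ is chosen, in which case it remains in its state forever. It therefore earns a reward exactly if the sequence ends in $\{k\}$. This holds for at most one $k$, and it can be arranged for any given $k$. Hence $(1-\gamma)G_{pure}=\gamma^{K-1}/K$.

Let $\Pi$ choose uniformly from $U$ in state $U$. Every set visited in scenario $k$ contains $k$. A set of size $j\ge2$ is thus left with probability $1-1/j$ per step, and the expected discount until it is left is $\gamma(j-1)/(j-\gamma)$. It follows that

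$$\frac{G^\Pi}{G_{pure}}=K\prod_{j=2}^K\frac{j-1}{j-\gamma}=\prod_{j=2}^K\frac{j}{j-\gamma}=\frac{\Gamma(2-\gamma)\,\Gamma(K+1)}{\Gamma(K+1-\gamma)}=:q_K .$$

By Bernoulli's inequality, $q_j/q_{j-1}=(1-\gamma/j)^{-1}\le(j/(j-1))^\gamma$. So $q_K/K^\gamma$ is non-increasing in $K$. By Stirling's formula its limit is $\Gamma(2-\gamma)$. The minimum of $\Gamma$ on $[1,2]$ is $0.8856\ldots$ □

For example, with three deterministic scenarios and $\gamma=1/2$, the worst-case ratio lies between $1.6$ and $\sqrt3\approx1.73$.

The game has $2^K-1$ states, but logarithmically many states suffice for any exponent below $\gamma$. To see this, fix $M$, take the lock of Sect. 5.1 with $b=M-1$, and draw only $K=\lceil q^{-L}\rceil$ scenarios, independently and uniformly. The number of them in which a fixed pure policy reaches state $L$ is binomial with mean at most 2. It is at least $L$ with probability at most $2^L/L!$.

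There are $M^L$ pure policies on the states $0,\dots,L-1$, and $(2M)^L/L!<1$ for large $L$. For some choice of scenarios, every pure policy therefore succeeds in fewer than $L$ of them. The uniform policy has the same value in all scenarios, so as $L\to\infty$,

$$\frac{G^*}{G_{pure}}\ge\frac{(1-\gamma/M)^{-L}}{L}=K^{\gamma_M-o(1)},\qquad\gamma_M=\frac{\ln(1-\gamma/M)}{\ln(1-1/M)} .$$

For fixed $M$ there are $L+1=O(\log K)$ states, and $\gamma_M\to\gamma$ as $M\to\infty$.

### 5.3 Almost deterministic scenarios

In the last family, one action occasionally fails and leaves the state unchanged. A pure policy then repeats this action, whereas a randomized policy may switch to the other one. As a result, the final state under a randomized policy carries information about the failure probability. The rewards are chosen to compensate for the delay.

**Theorem 9** *Let $\gamma,\varepsilon\in(0,1)$ and $K\ge2$. There is a concurrent MDP with $K$ scenarios, two actions and all transition probabilities in $[0,\varepsilon]\cup[1-\varepsilon,1]$ such that*

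$$G_{ws}=1,\qquad G_{pure}=\frac1K,\qquad G^*\ge1-\varepsilon .$$

*Hence, for every $\gamma$, the supremum of $G^*/G_{pure}$ over all concurrent MDPs with $K$ scenarios is $K$.*

*Proof* Put $\Delta=\gamma\varepsilon/(8K)$ and choose an integer $L\ge1/(4\varepsilon\Delta^2)$. The states are the pairs $(t,j)$ with $0\le j\le t\le L$. The process starts in $(0,0)$, and the states $(L,j)$ are absorbing. For $t<L$, action 0 leads to $(t+1,j)$. In scenario $k$, action 1 leaves the state unchanged with probability $\eta_k=\varepsilon k/K$ and otherwise leads to $(t+1,j+1)$. Define

$$\varphi_k=\frac{\gamma(1-\eta_k)}{1-\gamma\eta_k},\qquad p_k=\frac{1-\gamma\eta_k}{2-\gamma\eta_k},\qquad J_k=\Big\{j\in\{0,\dots,L\}:\Big|\frac jL-p_k\Big|<\Delta\Big\}.$$

The derivative of $(1-\gamma\eta)/(2-\gamma\eta)$ with respect to $\eta$ is $-\gamma/(2-\gamma\eta)^2\le-\gamma/4$. So the numbers $p_k$ are at least $2\Delta$ apart, and the sets $J_k$ are disjoint. The only non-zero rewards are

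$$r_k(L,j)=\frac{1-\gamma}{\gamma^{L-j}\varphi_k^{\,j}}\qquad(j\in J_k).$$

Apart from repetitions, a pure policy passes through the same sequence of states in all scenarios, and it ends in some state $(L,j)$. The expected discount for a stage is $\gamma$ under action 0 and $\varphi_k$ under action 1. The value of the policy in scenario $k$ is thus $1\{j\in J_k\}$.

For the uniform policy $\Pi$ and $t<L$, solving the evaluation equation for $g_k^\Pi(t,j)$ gives

$$\begin{aligned}
g_k^\Pi(t,j)&=\frac{\gamma\,g_k^\Pi(t+1,j)+\gamma(1-\eta_k)\,g_k^\Pi(t+1,j+1)}{2-\gamma\eta_k}\\
&=(1-p_k)\,\gamma\,g_k^\Pi(t+1,j)+p_k\,\varphi_k\,g_k^\Pi(t+1,j+1).
\end{aligned}$$

By iteration and Chebyshev's inequality,

$$g_k^\Pi(0,0)=\sum_{j\in J_k}\binom Lj p_k^{\,j}(1-p_k)^{L-j}\ge1-\frac1{4L\Delta^2}\ge1-\varepsilon .$$

Thus $G^*\ge1-\varepsilon$, and every $J_k$ is non-empty. Each state $(L,j)$ is the final state of some pure policy, so $G_{ws}=1$ and $G_{pure}=1/K$. The last claim follows from (2) by letting $\varepsilon\to0$. □

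This is consistent with Theorem 6. If the rewards of the example are scaled to $[0,1]$, all gains become exponentially small in $L$.

## 6 Conclusions

For deterministic scenarios with non-negative rewards, the randomized optimum is at most a weighted geometric mean of the pure optimum and the wait-and-see gain. The weight of the latter is the discount factor, or its $d$th power if all cycles have length at least $d$. No better bound in terms of these two gains exists, and the worst-case advantage of randomization has the order $K^\gamma$.

For stochastic scenarios, discounting does not improve the factor $K$. With bounded rewards it still limits the advantage through the power law (13). The examples also show that the small differences observed by Buchholz and Scheftelowitsch (2019) on random instances do not carry over to structured ones.

*Future work* Two constants are not determined here. The exact value of $Q(K,\gamma)$ is open, although our bounds differ by less than 13% for all $K$ and $\gamma$. For two scenarios it lies between $2/(2-\gamma)$ and $2^\gamma$. The best constant in place of 2 in (13) is known only to lie between 1 and 2.

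## Appendix A: Scenarios without short cycles

The exponent $\gamma^d$ in Theorem 4 is optimal for every $d$. Let $d\ge2$ and take any deterministic concurrent MDP with discount factor $\gamma^d$. For each pair $(s,a)$, add a chain of $d-1$ new states with reward 0, which is traversed in order under all actions. Action $a$ in state $s$ now enters this chain. In scenario $k$, the last state of the chain leads to the original successor of $(s,a)$.

The new concurrent MDP is deterministic, and all its cycle lengths are multiples of $d$. One original step takes $d$ new steps, and the actions in the new states are irrelevant. With discount factor $\gamma$, every policy therefore has the same gain in each scenario as its restriction had in the original instance.

Together with Theorem 4, this shows that Theorems 7(a) and 8 hold for deterministic concurrent MDPs of girth at least $d$, with $\gamma^d$ in place of $\gamma$ in the bounds.

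## Appendix B: Proof of Theorem 2

The simple paths form a tree with root $(s)$, in which the children of a path are its extensions by one state. The process $Y$ is a Markov chain on this tree. A step either moves to a child, or closes a lasso and moves to a prefix of the current path, possibly the path itself. A step of $Y$ determines the corresponding step of $X$ and has the same probability.

Fix $\lambda=(s_0,\dots,s_{\ell+1})\in\mathcal L$ and put $y_i=(s_0,\dots,s_i)$ for $0\le i\le\ell$. An *$i$-excursion* is a non-empty finite sequence of steps of $Y$ with three properties:

- it leads from $y_i$ to $y_i$;
- all intermediate positions are proper extensions of $y_i$;
- it closes no lasso from $\mathcal L$.

The last step of an excursion does not move to a child. Hence every excursion closes at least one lasso.

Let $\rho_i$ be the sum of the probabilities of all $i$-excursions. For $Y$ started in $y_i$, distinct excursions describe disjoint events. All of them are disjoint from the event that $X$ continues with $s_{i+1},\dots,s_{\ell+1}$, since this continuation closes $\lambda$ no later than the first return to $y_i$. That event has positive probability, so $\rho_i<1$. If $s_\ell$ is absorbing, the only step from $y_\ell$ closes $\lambda$, and $\rho_\ell=0$.

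Now consider a trajectory in $F_\lambda$, stopped immediately before the step that first closes $\lambda$. It starts in $y_0$ and ends in $y_\ell$. For $i<\ell$, the subtree rooted at $y_{i+1}$ contains $y_\ell$. It can be entered from outside only by the step from $y_i$ to $y_{i+1}$, because a path with a prefix in this subtree lies in the subtree itself. So the stopped trajectory visits $y_i$. After its last visit it moves to $y_{i+1}$ and remains in the subtree of $y_{i+1}$.

The trajectory, including the closing step, therefore has the form

$$e_0,\ (y_0\to y_1),\ e_1,\ (y_1\to y_2),\ \dots,\ (y_{\ell-1}\to y_\ell),\ e_\ell,\ (\text{step closing }\lambda),$$

where $e_i$ is a concatenation of $m_i\ge0$ $i$-excursions. The representation is unique, since $e_i$ ends at the last visit to $y_i$ before the closing step and is divided into excursions by its visits to $y_i$. Conversely, in every sequence of this form, the final step is the first one that closes a lasso from $\mathcal L$.

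The $\ell+1$ steps outside the excursions have total probability $p(\lambda)$. Summing over all excursions gives

$$\Pr(F_\lambda)=p(\lambda)\prod_{i=0}^{\ell}\ \sum_{m_i\ge0}\rho_i^{m_i},$$

which is (6). Since every excursion closes a lasso, $n\ge m_0+\dots+m_\ell$. For $z\in(0,1)$ it follows that

$$\mathrm E[z^n;F_\lambda]\le p(\lambda)\prod_{i=0}^{\ell}\ \sum_{m_i\ge0}(z\rho_i)^{m_i},$$

which is (7). □
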